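# The approximation threshold for black-box nearest neighbor search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krauthgamer and Lee proved that for fixed $\varepsilon<\frac25$, an $n$-point metric space $X$ has a black-box $(1+\varepsilon)$-approximate nearest neighbor (ANN) scheme with polylogarithmic query time and polynomial space exactly when its doubling dimension is $O(\log\log n)$. They also showed that this equivalence fails at $\varepsilon=2$.

We locate the threshold. The equivalence holds for every fixed $\varepsilon<1$ and fails at $\varepsilon=1$. Below the threshold, every space requires $2^{\Omega((1-\varepsilon)\dim(X))}$ distance computations, and the factor $1-\varepsilon$ has the right order. The counterexamples lie in $\ell_1$. For subsets of $\ell_p$ with $1<p<\infty$ there is no threshold, and the equivalence holds for every fixed $\varepsilon$.

The proofs use a geometric parameter that determines the optimal number of distance computations up to a factor $O(\log n)$, for every finite metric space and every approximation factor.

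## 1 Introduction

**Nearest-neighbor search.** In the $(1+\varepsilon)$-ANN problem, one preprocesses an $n$-point metric space $(X,d)$. On receiving a query $q$, one must find $a\in X$ with $d(q,a)\le(1+\varepsilon)\,d(q,X)$. In the *black-box model*, $q$ may be any one-point metric extension of $X$, and the algorithm learns about it only by calling an oracle for distances $d(q,x)$. A scheme is *efficient* if it uses $\mathrm{polylog}(n)$ query time and $\mathrm{poly}(n)$ space. Asymptotic statements about $X$ refer to families of spaces.

**Metric dimension.** Krauthgamer and Lee [KL05] asked which spaces have efficient schemes. For fixed $\varepsilon<\frac25$, they showed that these are the spaces of doubling dimension $\dim(X)=O(\log\log n)$. They also constructed spaces of dimension $\Theta(\log n)$ with efficient 3-ANN schemes. Thus dimension stops governing the problem somewhere between the approximation factors $\frac75$ and $3$.

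The algorithms for low-dimensional spaces have since been improved considerably; see [HM06, CG06] and, recently, [GHSV26]. Nearly matching lower bounds are known for specially constructed spaces [KL04, HM06]. A characterization, however, needs a lower bound for *every* space of high dimension. To our knowledge, the range $\varepsilon<\frac25$ for such a bound has not been extended.

Two related works concern exact search. Pestov [Pes12] showed that deterministic exact black-box search degenerates to a linear scan, even on the line. Hetland [Het20] expressed the fewest calls that resolve a given range query, with hindsight, as a domination number.

**The threshold.** Our main theorem closes the gap.

**Theorem 1.1.** *Fix $0<\varepsilon<1$. A metric space $X$ has an efficient black-box $(1+\varepsilon)$-ANN scheme if and only if $\dim(X)=O(\log\log n)$.*

*This is false for every $\varepsilon\ge1$. There are $n$-point subsets of $\ell_1$ with $\dim(X)=\Theta(\log n)$ that have a deterministic 2-ANN scheme with query time $O(\log n)$ and space $O(n)$.*

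The counterexamples, like all finite metrics, also lie in $\ell_\infty$. The other $\ell_p$ spaces behave differently.

**Theorem 1.2.** *Fix $1<p<\infty$ and any $\varepsilon>0$. A set $X\subset\ell_p$ has an efficient black-box $(1+\varepsilon)$-ANN scheme if and only if $\dim(X)=O(\log\log n)$.*

Here, as everywhere in the model, the query need not lie in $\ell_p$.

**Coarser approximations.** For general spaces and $\varepsilon\ge1$, something must replace dimension. In Section 1.2 we define the *flatness* $\kappa_\varepsilon(X)$. It is large when some subset of $X$ has no small, heavy cluster and yet looks nearly equidistant from each point of $X$. Let $D_\varepsilon(X)$ be the optimal worst-case number of oracle calls for deterministic $(1+\varepsilon)$-ANN on $X$. Let $R_\varepsilon(X)$ be the same quantity for randomized algorithms with success probability $\frac23$.

**Theorem 1.3.** *For every $n$-point metric space $X$ with $n\ge2$ and every $\varepsilon>0$,*
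$$\tfrac13\kappa_\varepsilon(X)-1\ \le\ R_\varepsilon(X)\ \le\ D_\varepsilon(X)\ \le\ 2\lceil\kappa_\varepsilon(X)\ln n\rceil .$$

In particular, polylogarithmically many calls suffice exactly when $\kappa_\varepsilon(X)\le\mathrm{polylog}(n)$. In that case we get polylogarithmic query time with quasi-polynomial space. With polynomial space we get approximation $O(\log\log\log n)$ for fixed $\varepsilon$. For $\varepsilon\ge1$ we do not settle whether polynomial space is possible without this loss. Section 3.2 explains why that would require progress on ANN in $\ell_\infty$.

### 1.1 Techniques

Theorem 1.1 combines the known upper bound (Theorem 1.5) with Theorem 2.1 and Lemma 2.4. Theorem 1.2 combines the same upper bound with Lemma 2.2 and Theorem 2.5. Theorem 1.3 consists of Lemma 2.2 and Theorem 3.1.

**Lower bounds.** As in [KL05], we hide the answer at a random point of a set $S$. The queries of [KL05] are built from the distance to the nearest point of $S$. Ours use the distance to the $(k+1)$st nearest point. One call can then expose up to $2k$ hiding places, which is harmless when $|S|/k$ is large. In exchange, a standard pigeonhole argument on the growth of balls lets us choose $S$ and $k$ so that the ratio between a wrong answer and the right one approaches 2.

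Flatness is a concentration property of distance functions, in the spirit of Gromov's observable diameter [Gro99]. Concentration was identified as an obstacle to particular indexing schemes by Pestov and by Volnyansky and Pestov [Pes12, VP09].

In $\ell_p$ we find a flat set by splitting until no further split is possible, as in the construction of "good" sets by Malliaris and Shelah [MS14]. The number of splits is bounded by the shrinking radius of a Hilbert ball, a potential familiar from data-dependent hashing [AR15].

**Upper bounds.** The example at the threshold borrows from [KL05] the use of auxiliary points that spell out the name of the nearest neighbor. We attach such points to a tree. If the algorithm misreads a letter, it has already seen a good answer.

The general algorithm shrinks a candidate set using dense balls and ring separators, objects that come from [IM98, Ind01, KL05]. Using one of each in a round removes the need to know $d(q,X)$ and loses nothing in the approximation. Matching an adversary to greedy elimination within a logarithm is a classical pattern in query learning [Heg95]. The reduction to polynomial space adapts Indyk's separator argument for $\ell_\infty$ [Ind01].

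### 1.2 Preliminaries

**Metric spaces and the doubling dimension.** Throughout, $|X|=n\ge2$ and $\varepsilon>0$. Balls are closed: $B(y,t)=\{x\in X:d(x,y)\le t\}$. Let $\lambda=\lambda(X)$ be the least integer such that each ball of $X$ is covered by $\lambda$ balls of half its radius, and put $\dim(X)=\log_2\lambda$. Considering a closest pair shows that $\lambda\ge2$.

**Lemma 1.4.** *There are a ball $B(o,R)$ with $R>0$ and a set $N\subseteq B(o,R)$ of at least $\lambda$ points whose pairwise distances exceed $R/2$.*

*Proof.* Take a ball that requires $\lambda$ balls of half its radius, and a maximal subset $N$ with the stated separation. The balls of radius $R/2$ about $N$ cover it. □

**The black-box model.** We identify a query $q$ with the function $f=d(q,\cdot)$. The queries are then exactly the functions $f:X\to\mathbb R$ satisfying
$$|f(y)-f(y')|\ \le\ d(y,y')\ \le\ f(y)+f(y')\qquad(y,y'\in X).\tag{1}$$
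To *call* $y$ is to evaluate $f(y)$. Calls and arithmetic operations take unit time, and a distance occupies one word. Preprocessing is unrestricted.

The "if" parts of Theorems 1.1 and 1.2 are due to [KL05]. They also follow from this stronger result.

**Theorem 1.5** ([HM06, Theorem 4.4]). *For $0<\varepsilon\le\frac12$, every $X$ has a $(1+\varepsilon)$-ANN scheme with space $2^{O(\dim(X))}n$ and query time $2^{O(\dim(X))}\log n+\varepsilon^{-O(\dim(X))}$.*

**Flatness.** Fix $S\subseteq X$ and an integer $0\le k<|S|$. For $y\in X$, let $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$ be the $(k+1)$st smallest and the $(k+1)$st largest entries of the list $(d(y,x))_{x\in S}$. Both are 1-Lipschitz functions of $y$, because each entry is. The pair $(S,k)$ is *$\varepsilon$-flat* if there is $r>0$ such that
$$\mathrm{lo}(y)>\varepsilon r\quad\text{and}\quad \mathrm{hi}(y)-\mathrm{lo}(y)\le2r\qquad\text{for all }y\in X.\tag{2}$$
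Note that $y$ ranges over all of $X$, including the points outside $S$. A pair $(S,0)$ is never flat, since $\mathrm{lo}$ then vanishes on $S$. Define
$$\kappa_\varepsilon(X)=\max\{|S|/k:\ (S,k)\text{ is }\varepsilon\text{-flat}\}.$$
Any two-point set with $k=1$ is flat, so $\kappa_\varepsilon(X)\ge2$. We often write $\kappa$ for $\kappa_\varepsilon(X)$.

## 2 Lower bounds

We first show that high dimension makes search hard at every factor below 2.

**Theorem 2.1.** *For every $X$ and every $0<\varepsilon<1$,*
$$R_\varepsilon(X)\ \ge\ \tfrac13\,2^{(1-\varepsilon)\dim(X)/3}-1 .$$

The proof has two steps: flat sets are hard to search, and high dimension forces a flat set.

**Lemma 2.2** (Flat sets are hard). *Let $\varepsilon>0$. For every randomized algorithm making at most $T$ calls, there is a query on which it returns a $(1+\varepsilon)$-ANN with probability at most $2(T+1)/\kappa_\varepsilon(X)$.*

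*Proof.* Let $(S,k)$ attain $\kappa$, with $r$ as in (2). Define
$$f_0(y)=\mathrm{lo}(y)+r,$$
and for each $x\in S$ define
$$f_x(y)=\min\bigl\{d(x,y)+r,\ \max\{d(x,y)-r,\ f_0(y)\}\bigr\}.$$
These functions are positive and 1-Lipschitz. To see that they are queries, we check the right-hand inequality of (1).

Fix $y,y'\in X$. At least $k+1$ points of $S$ lie within $\mathrm{lo}(y)$ of $y$, and at most $k$ lie farther than $\mathrm{hi}(y')$ from $y'$. Some point of $S$ is therefore within both distances, and
$$d(y,y')\le\mathrm{lo}(y)+\mathrm{hi}(y')\le\mathrm{lo}(y)+\mathrm{lo}(y')+2r=f_0(y)+f_0(y').$$
Next consider $f_x$, which satisfies $f_x\ge d(x,\cdot)-r$ everywhere. If $f_x(y)=d(x,y)+r$, then
$$f_x(y)+f_x(y')\ge d(x,y)+d(x,y')\ge d(y,y').$$
The same holds with $y$ and $y'$ exchanged. In the remaining case $f_x\ge f_0$ at both points, and the inequality for $f_0$ applies.

Now fix $y$. If $f_x(y)\ne f_0(y)$, then $|d(x,y)-f_0(y)|>r$. This means that
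$$d(x,y)<\mathrm{lo}(y)\qquad\text{or}\qquad d(x,y)>\mathrm{lo}(y)+2r\ge\mathrm{hi}(y).$$
Hence $f_x(y)\neq f_0(y)$ for at most $2k$ points $x\in S$.

Fix the random choices of the algorithm and run it on $f_0$. Let $a$ be its output, and let $Y$ consist of $a$ and the called points. For all but at most $2k(T+1)$ points $x\in S$, the functions $f_x$ and $f_0$ agree on $Y$. On such an $f_x$ the algorithm again outputs $a$. This answer is wrong, because
$$f_x(a)=\mathrm{lo}(a)+r>(1+\varepsilon)r\qquad\text{and}\qquad f_x(x)\le r.$$
Averaging over the random choices and over uniform $x\in S$ proves the lemma. □

**Lemma 2.3** (Dimension forces flatness). *If $0<\varepsilon<1$, then $\kappa_\varepsilon(X)\ge\lambda^{(1-\varepsilon)/3}$.*

*Proof.* Take $N$ and $R$ from Lemma 1.4, and let
$$m(t)=\max_{y\in X}|N\cap B(y,t)|.$$
Then $m(R)\ge\lambda$, while $m(t)=1$ for $0\le t\le R/4$. Put $J=\lceil\ln4/\ln(1/\varepsilon)\rceil$. Then $\varepsilon^J\le\frac14$, and $J\le3/(1-\varepsilon)$ because $\ln(1/\varepsilon)\ge1-\varepsilon$.

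The ratios $m(\varepsilon^jR)/m(\varepsilon^{j+1}R)$ for $0\le j<J$ have product at least $\lambda$. So some $r>0$ satisfies
$$m(r)/m(\varepsilon r)\ge\lambda^{1/J}>1.$$
Let $S$ consist of $m(r)$ points of $N$ in a ball of radius $r$, and let $k=m(\varepsilon r)<|S|$. No ball of radius $\varepsilon r$ contains $k+1$ points of $S$, so $\mathrm{lo}(y)>\varepsilon r$ for every $y\in X$. The triangle inequality gives $\mathrm{hi}(y)-\mathrm{lo}(y)\le\mathrm{diam}(S)\le2r$. Thus $(S,k)$ is flat, and $|S|/k\ge\lambda^{1/J}$. □

*Proof of Theorem 2.1.* By Lemma 2.2, success probability $\frac23$ requires $T\ge\kappa/3-1$. Apply Lemma 2.3. □

The expected number of calls obeys the same bound up to constants. Indeed, an algorithm with expected cost at most $T$ can be stopped after $6T$ calls, and it still succeeds with probability at least $\frac12$. Consequently, for fixed $\varepsilon<1$, polylogarithmic query time forces $\dim(X)=O(\log\log n)$, whatever the space. This proves the first part of Theorem 1.1.

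### 2.1 At the threshold

One construction shows that both the range $\varepsilon<1$ and the factor $1-\varepsilon$ in Theorem 2.1 are best possible.

**Lemma 2.4.** *For all integers $b\ge2$ and $h\ge1$, there is a subset $X$ of a Hamming cube with $b^h\le n\le3b^h$ and $\lambda(X)\ge b^{h/2}$ that has a deterministic $(2-\frac1h)$-ANN scheme with at most $2bh+1$ calls, query time $O(bh)$ and space $O(n)$.*

*Proof.* Let $W$ be the set of nonempty words of length at most $h$ over $\{1,\dots,b\}$. Points will be subsets of $W$, and the distance is the size of the symmetric difference. The space $X$ has two kinds of points.

- Each word of length at most $h$, including the empty word, is identified with the set of its nonempty prefixes. These points form the complete $b$-ary tree of depth $h$ with its path metric.
- For $1\le j\le h$ and $1\le i\le b$, the *signpost* $s_{j,i}$ is the set of words in $W$ that have $j$th letter $i$.

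There are at most $2b^h$ words and $bh\le b^h$ signposts, which gives the bounds on $n$.

Choose one extension to length $h$ of each word of length $\lceil h/2\rceil$. These extensions lie within distance $h$ of the empty word. Their pairwise distances are at least $2(\lfloor h/2\rfloor+1)>h$, so a ball of radius $h/2$ contains at most one of them. Hence $\lambda\ge b^{h/2}$.

Suppose that $v$ has length $j-1$ and that $x$ extends $v$ by $t\ge1$ letters. The $t$ new prefixes all have the same $j$th letter. Therefore
$$d(s_{j,i},x)-d(s_{j,i},v)=\begin{cases}-t&\text{if the $j$th letter of $x$ is }i,\\ +t&\text{otherwise.}\end{cases}\tag{3}$$

The algorithm calls all signposts and the empty word $v_0$. For $j=1,\dots,h$, it calls all $b$ children of $v_{j-1}$. It then forms $v_j$ by appending to $v_{j-1}$ a letter $i$ that minimizes the score
$$f(s_{j,i})-d(s_{j,i},v_{j-1}).$$
Finally it returns the called point with least $f$. It stores one distance per tree edge, so the resource bounds hold.

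Let $x$ be a nearest neighbor and put $r=f(x)$. If $x$ was called, we are done. Otherwise $x$ is a word. Let $v_{j-1}$ be the longest visited word that is a prefix of $x$, and put $t=d(v_{j-1},x)\in\{1,\dots,h\}$.

If $r<t$, then by (3) the $j$th letter of $x$ has a negative score and all other letters have positive scores. Then $v_j$ would also be a prefix of $x$, a contradiction. Hence $r\ge t$. The child $u$ of $v_{j-1}$ in the direction of $x$ was called, and
$$f(u)\le r+t-1\le r+\left(1-\tfrac1h\right)t\le\left(2-\tfrac1h\right)r.\qquad\square$$

Taking $b=2$ proves the second part of Theorem 1.1.

For $\varepsilon<1$, take instead $h=\lfloor1/(1-\varepsilon)\rfloor$ and let $b$ grow. Then $2-\frac1h\le1+\varepsilon$ and $b\le\lambda^{2/h}\le\lambda^{4(1-\varepsilon)}$. We obtain spaces of arbitrarily large dimension with
$$D_\varepsilon(X)\le\frac{3}{1-\varepsilon}\,2^{4(1-\varepsilon)\dim(X)}.$$
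So the exponent in Theorem 2.1 is optimal up to an absolute constant factor.

### 2.2 Spaces without a threshold

Together with Lemma 2.2, the next result gives the "only if" part of Theorem 1.2.

**Theorem 2.5.** *For $1<p<\infty$ and $\varepsilon>0$ there is $c=c(p,\varepsilon)>0$ such that $\kappa_\varepsilon(X)\ge2^{c\dim(X)}$ for every finite $X\subset\ell_p$. For $p=2$ one can take $c=\Omega((1+\varepsilon)^{-2})$.*

We first convert separation by a ring into separation by a hyperplane. Write $\|\cdot\|$ for the norm of $\ell_p$ and $U$ for its unit ball. The center of the ring may be arbitrarily far from $U$.

**Lemma 2.6** (Linearizing rings). *For $1<p<\infty$ and $\delta>0$, there are $\gamma>0$ and a map $\phi$ from $U$ into the unit ball of a Hilbert space $H$ with the following property. For every $a\in\ell_p$ there is a unit vector $v\in H$ such that, for all $t\ge\frac14$ and $x,y\in U$,*
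$$\|a-y\|\le t\ \text{ and }\ \|a-x\|\ge t+\delta\quad\Longrightarrow\quad\langle v,\phi(x)-\phi(y)\rangle\ge\gamma .$$
*For $p=2$ one can take $\gamma=\Omega(\delta)$.*

*Proof.* Put $A=1+\|a\|$ and
$$F(x)=A^{1-p}\bigl(\|a-x\|^p-\|a\|^p\bigr).$$
If $x,y,t$ satisfy the hypothesis, then $A\le t+2\le9t$. Hence
$$F(x)-F(y)\ge A^{1-p}\bigl((t+\delta)^p-t^p\bigr)\ge\delta\,(t/A)^{p-1}\ge\beta,\qquad\text{where }\beta=9^{1-p}\delta.\tag{4}$$

For $p=2$, $F(x)$ is the inner product of $(x,\|x\|^2)$ and $(-2a,1)/A$. These vectors have norms at most $\sqrt2$ and $2$. Dividing the first by $\sqrt2$ and normalizing the second gives $\gamma=\beta/(2\sqrt2)$.

For general $p$ we approximate $F$ by such an inner product. On the pairs $(i,s)\in\mathbb N\times(\mathbb R\setminus\{0\})$, let $\nu$ be the product of counting measure and $p|s|^{p-1}ds$. Define
$$E_x=\{(i,s): s\text{ lies strictly between }0\text{ and }x_i\}.$$
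Then $\nu(E_x)=\|x\|^p\le1$. Let $\theta(u)=\mathrm{sgn}(1-u)|1-u|^{p-1}-1$. Integrating the derivative of $|s-a_i|^p-|s|^p$ from $0$ to $x_i$ and summing over $i$ gives
$$F(x)=A^{1-p}\|x\|^p+\int_{E_x}\psi\,d\nu,\qquad\text{where }\psi(i,s)=A^{1-p}\theta(a_i/s).\tag{5}$$
The estimates below show that the integral converges absolutely.

Let $\alpha=\min\{1,p-1\}$. Treating $|u|\le\frac12$ and $|u|>\frac12$ separately shows that $|\theta(u)|\le C(|u|^\alpha+|u|^{p-1})$, with $C$ depending only on $p$. Put $g(i,s)=|a_i|/(A|s|)$. Since $A\ge1$ and $\alpha\le p-1$,
$$|\psi|\le C(g^\alpha+g^{p-1}).$$
Moreover, for every $\tau>0$,
$$\nu(g>\tau)=\frac{2\|a\|^p}{(A\tau)^p}\le2\tau^{-p}.$$
Integrating this tail bound gives $\int_{g>M}g^{p-1}d\nu\le2p/M$.

For $M\ge1$, let $\psi'$ equal $\psi$ where $1/M<g\le M$, and equal zero elsewhere. For all $x\in U$,
$$\int_{E_x}|\psi-\psi'|\,d\nu\le2CM^{-\alpha}+4Cp/M.$$
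Choose $M=M(p,\delta)$ so that the right side is at most $\beta/4$. We also have
$$\int(\psi')^2d\nu\le(2CM^{p-1})^2\cdot2M^p=:K,$$
and $K$ does not depend on $a$.

In $H=L_2(\nu)\oplus\mathbb R$, set $\phi(x)=(\mathbf 1_{E_x},\|x\|^p)/\sqrt2$ and $v'=(\psi',A^{1-p})$. By (5), $\sqrt2\langle v',\phi(x)\rangle$ is within $\beta/4$ of $F(x)$. Also $0<\|v'\|_H\le\sqrt{K+1}$. By (4), the lemma holds with $v=v'/\|v'\|_H$ and $\gamma=\beta/\sqrt{8(K+1)}$. □

*Proof of Theorem 2.5.* Translate and rescale $X$ so that Lemma 1.4 holds with $o=0$ and $R=1$. Then $N\subseteq U$. Take $\phi$ and $\gamma$ from Lemma 2.6 with $\delta=1/(2\varepsilon)$.

Suppose that $S\subseteq N$ has more than $\kappa$ points, and that $\phi(S)$ lies in a ball of $H$ with center $\xi$ and radius $\sigma$. Put $k=\lceil|S|/\kappa\rceil-1\ge1$. Since $|S|/k>\kappa$, the pair $(S,k)$ is not flat.

The separation of $N$ gives $\mathrm{lo}(y)>\frac14$ for all $y\in X$. So the first condition of (2) holds with $r=1/(4\varepsilon)$, and the second must fail. That is, some $a\in X$ has $\mathrm{hi}(a)-\mathrm{lo}(a)>\delta$. The sets
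$$I=\{x\in S:d(a,x)\le\mathrm{lo}(a)\},\qquad O=\{x\in S:d(a,x)\ge\mathrm{hi}(a)\}$$
each have at least $k+1\ge|S|/\kappa$ points.

By Lemma 2.6, $\phi(I)$ and $\phi(O)$ are separated by a gap of $\gamma$ along a unit vector $v$. After possibly negating $v$, one of the two sets, call it $S'$, satisfies $\langle v,\phi(x)-\xi\rangle\ge\gamma/2$ for all $x\in S'$. For these $x$,
$$\left\|\phi(x)-\xi-\tfrac\gamma2v\right\|_H^2\le\sigma^2-\tfrac{\gamma^2}{4}.$$

Start with $S=N$ and $\sigma=1$, and replace $S$ by $S'$ as long as $|S|>\kappa$. Each step lowers $\sigma^2$ by $\gamma^2/4$, so there are at most $4/\gamma^2$ steps. Each step divides $|S|$ by at most $\kappa$. Therefore
$$\lambda\le|N|\le\kappa^{1+4/\gamma^2},$$
and we may take $c=(1+4/\gamma^2)^{-1}$. □

## 3 Algorithms for every approximation factor

We give two algorithms for arbitrary metric spaces. The first matches Lemma 2.2 up to a factor $O(\log n)$ at the same $\varepsilon$. The second gives up some accuracy to obtain polynomial space and fast queries together.

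**Theorem 3.1.** *For every $X$ and $\varepsilon>0$, there is a deterministic $(1+\varepsilon)$-ANN algorithm that makes at most $2\lceil\kappa\ln n\rceil$ calls. It can be implemented with space $O(n^2)$ and polynomial query time, or with space $n^{O(\kappa)}$ and query time $O(\kappa\log n)$.*

### 3.1 The ball-and-ring tree

Every subset of $X$ has a dense ball and a ring separator whose scales are tied together by $\varepsilon$.

**Lemma 3.2** (A ball and a ring). *For every nonempty $S\subseteq X$, there are $z,y\in X$ and $t,w\ge0$ such that each of the sets*
$$Z=S\cap B(z,\varepsilon w/2),\qquad I=S\cap B(y,t),\qquad O=\{x\in S:d(y,x)\ge t+w\}$$
*has at least $|S|/\kappa$ points. They can be found in polynomial time without knowing $\kappa$.*

*Proof.* For $0\le k<|S|$, let $\rho_k=\min_X\mathrm{lo}$ and $w_k=\max_X(\mathrm{hi}-\mathrm{lo})$. We claim that $(S,k)$ is flat exactly when $\rho_k>\varepsilon w_k/2$. Necessity is immediate from (2). Conversely, the inequality forces $k\ge1$, because $\rho_0=0\le w_0$. Then $\rho_k>0$, and any $r$ with $\max\{0,w_k/2\}<r<\rho_k/\varepsilon$ satisfies (2).

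Let $k$ be the largest value for which $(S,k)$ is not flat. Either $k+1=|S|$ or $(S,k+1)$ is flat. In both cases $k+1\ge|S|/\kappa$. Let $z$ attain $\rho_k$, let $y$ attain $w=w_k$, and put $t=\mathrm{lo}(y)$. Since $0\le\rho_k\le\varepsilon w/2$, each of $Z,I,O$ has at least $k+1$ points. All these quantities are computed by sorting the distances from each point of $X$ to $S$. □

**The algorithm.** Begin with $S=X$. While $S$ is nonempty, apply Lemma 3.2, call $z$ and $y$, and follow the first applicable rule.

1. If $f(z)\ge(1+\varepsilon)w/2$, delete $Z$ from $S$.
2. If $f(y)\ge t+w/2$, delete $I$ from $S$.
3. Otherwise, delete $O$ from $S$.

At the end, return the called point with least $f$.

*Proof of Theorem 3.1.* We show that every point $x$ deleted in a round satisfies $f(z)\le(1+\varepsilon)f(x)$, where $z$ is the ball center of that round. Under rule 1,
$$f(x)\ge f(z)-\frac{\varepsilon w}2\ge f(z)-\frac{\varepsilon f(z)}{1+\varepsilon}=\frac{f(z)}{1+\varepsilon}.$$
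Under rule 2, $f(x)\ge f(y)-t\ge w/2$. Under rule 3, $f(x)\ge t+w-f(y)>w/2$. In these two cases rule 1 did not apply, so $f(z)<(1+\varepsilon)w/2\le(1+\varepsilon)f(x)$.

A nearest neighbor is eventually deleted, so the output is a $(1+\varepsilon)$-ANN. Each round multiplies $|S|$ by at most $1-1/\kappa<e^{-1/\kappa}$, so there are at most $\lceil\kappa\ln n\rceil$ rounds.

For the first implementation, store the distance matrix and apply Lemma 3.2 at query time. For the second, store the whole ternary decision tree, with $(z,y,t,w)$ at each node. □

### 3.2 Polynomial storage

**Theorem 3.3.** *Let $L=\max\{1,\lceil\log_2\log_2\kappa\rceil\}$. Every $X$ has a deterministic $(4+6\varepsilon L)$-ANN scheme with space $O(n^5)$ and query time $O(\kappa\log^2n)$.*

Put $C=1+2\varepsilon L$. We first treat a single radius, following the method of [Ind01].

**Lemma 3.4.** *For every $r>0$, there is a decision tree with $O(n^3)$ nodes and depth $O(\kappa\log n)$ that calls a point $a$ with $f(a)\le Cr$ whenever $\min f\le r$.*

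*Proof.* Each node has a candidate set $S$, which is $X$ at the root and is not stored. If $|S|\le1$, the node is a leaf and calls its candidate, if it has one. Otherwise apply Lemma 3.2.

If $w\le4Lr$, the node calls $z$ and has one child, with set $S\setminus Z$. If a deleted point $x$ has $f(x)\le r$, then $f(z)\le r+\varepsilon w/2\le Cr$, as required.

If $w>4Lr$, let $\mu_i=|S\cap B(y,t+2ri)|/|S|$ for $0\le i\le2L$. These numbers lie in $[1/\kappa,1-1/\kappa]$. We claim that some $i<2L$ satisfies
$$\mu_{i+1}^2+(1-\mu_i)^2\le1.\tag{6}$$
Otherwise $\mu_{i+1}^2>\mu_i$ and $(1-\mu_i)^2>1-\mu_{i+1}$ for all $i<2L$. Iterate the first inequality from $\mu_0$ and the second from $\mu_{2L}$. Both $\mu_L$ and $1-\mu_L$ then exceed $\kappa^{-2^{-L}}\ge\frac12$, which is impossible.

For $i$ as in (6), put $s=t+(2i+1)r$. The node calls $y$. It passes to $S\cap B(y,s+r)$ if $f(y)\le s$, and to $S\setminus B(y,s-r)$ otherwise. By (1), every candidate $x$ with $f(x)\le r$ survives. This proves correctness.

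By (6) and induction, a node with a nonempty set $S$ has at most $|S|^2$ leaves below it. Each step removes at least a $1/\kappa$ fraction of the candidates, so the depth is at most $\min\{n,\lceil\kappa\ln n\rceil\}$. The size bound follows. □

*Proof of Theorem 3.3.* We use binary search over radii, as is usual in reductions to a fixed radius [IM98]. Let $0=d_0<d_1<\dots<d_m$ be the distances occurring in $X$, and put $r_i=d_i/(3C)$. Store the tree of Lemma 3.4 for each of $r_1,\dots,r_m$. This takes space $O(n^5)$.

Say that index $i$ *succeeds* if its tree calls a point $a$ with $f(a)\le Cr_i$. By convention, $0$ fails and $m+1$ succeeds with an arbitrary point $a$. Bisect while keeping a failing left endpoint and a succeeding right endpoint. After $O(\log n)$ tree searches, this yields an $i$ that succeeds while $i-1$ fails. Return the corresponding point $a$.

Let $x$ be a nearest neighbor. Since $i-1$ fails, $f(x)\ge r_{i-1}$. If $i\le m$, then $d(a,x)\le2f(a)<d_i$, and so $d(a,x)\le d_{i-1}$. The last inequality is trivial when $i=m+1$. Hence
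$$f(a)\le f(x)+3Cr_{i-1}\le(1+3C)f(x)=(4+6\varepsilon L)f(x).\qquad\square$$

**The remaining loss.** Let $P\subset\ell_\infty^m$ be finite, and form $X$ by adding the points $Me_1,\dots,Me_m$ for a large $M$. If the nearest neighbor $x$ lies in $P$, calling the added points gives each coordinate of $x$ up to an error of $f(x)$. The point of $P$ closest to this estimate is a 3-ANN. Thus $D_2(X)\le m+1$, and $\kappa_2(X)=O(m)$ by Theorem 1.3.

A constant approximation in Theorem 3.3 for $\varepsilon=2$ would therefore give efficient $O(1)$-ANN in $\ell_\infty^m$ for $m=\mathrm{polylog}(n)$. The best approximation we know for that problem is Indyk's $O(\log\log m)$ [Ind01], which is optimal for decision trees [ACP08].
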